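# A Short Proof of the Error Bound for Constrained Pricing in Choice-based Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit multinomial logit (MNL) pricing under price and resource constraints. Shao, Mai, and Cheng approximate this problem with $K$ linear pieces per product. Their main theorem states that the resulting prices are $2\eta/K$-feasible and earn within $2\omega/K$ of the optimal revenue, for explicit constants $\eta$ and $\omega$. We derive the feasibility and revenue-loss guarantees, improved to $3\eta/(2K)$ and $\omega/K$, from a single interpolation inequality. The argument needs no convexity, no case analysis, and no perturbation bound for ratios. The theorem as printed also bounds the amount by which the revenue can exceed the optimum. The original proof does not address this direction, and we show that it is false in general. It does hold, with the printed constant, when the price ceilings and coupling price constraints are slack at an optimum.

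## 1. Introduction

In revenue management, prices must respect both limited resources and business rules. Under MNL demand this leads to a non-convex fractional program. Shao et al. (2025), henceforth SMC, replace its nonlinear terms by piece-wise linear ones and solve the result by bisection and mixed-integer linear programming (MILP). Their main result, Theorem 2, measures the quality of the prices obtained.

That theorem makes three claims: the prices are nearly feasible, their revenue is not much below the optimum, and it is not much above the optimum. SMC's argument establishes the first two, and most of it is spent comparing the true revenue with its approximation, both of which are ratios. The third claim is false, so the printed statement cannot be proved without an extra hypothesis.

We avoid the comparison of ratios by treating a revenue target like one more resource constraint. Once its denominator is cleared, it is a sum of univariate functions, and the estimate used for the constraints covers it too. This paper makes three contributions.

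1. **A Short Proof of the Error Bound:** We prove the first two claims in full generality and with smaller constants (Theorem 2). The entire proof is in Appendices A.2 and A.3 and is independent of our other results.
2. **The Two-Sided Bound:** We refute the third claim with two-product instances (Proposition 1). We then prove the complete printed statement under two slackness conditions, neither of which can be dropped (Proposition 2).
3. **Relaxation of Binary Variables:** The same viewpoint gives a short proof of SMC's other theorem, with a wider range of relaxable variables (Theorem 1).

**Paper Outline:** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the guarantees, Section 5 examines the two-sided bound, and Section 6 concludes. All proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$. Vectors and matrices are in bold, and vector inequalities are read componentwise.

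## 2. Literature Review

MNL revenue is not concave in prices (Hanson and Martin 1996), but it is concave in purchasing probabilities, and unconstrained optimal prices have a markup form (Li and Huh 2011, Gallego and Wang 2014). We borrow the change of variables and the markup form for Proposition 2. For linear price constraints with nonnegative coefficients, Pham and Mai (2026b) give an exponential-cone method that needs no discretization. That is a different algorithm for a narrower class of constraints.

Clearing the denominator at a fixed objective level is the device of Dinkelbach (1967). Yang et al. (2012) combine it with piece-wise linear approximation to obtain an $\mathcal O(1/K)$ guarantee in security games, and Černý et al. (2020) develop this approach further. The idea of controlling the error in the Dinkelbach subproblem belongs to that line of work. Pham et al. (2022) bound discretization errors through a Lipschitz estimate for ratios. Their constraints are kept exact, so their solutions cannot exceed the optimum.

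The closest work is SMC, who use Dinkelbach's device in their algorithm but not in their error analysis. Their Lemma 3 bounds the numerator and denominator errors separately, orders the two denominators by convexity, and treats each sign of the revenue error by its own inequality between fractions. Their Lemma 4 handles the constraints. Our Lemma 1, a standard interpolation bound, replaces both. The tools are classical, and the simplification comes from applying them at one well-chosen level. All our comments concern the arXiv text of SMC. We have not examined the 2026 journal version.

## 3. Problem Formulation

There are $n$ products and $m$ resources. Product $j$ has parameters $a_j\in\mathbb R$ and $b_j>0$, and a price $r_j\in[l_j,u_j]$, where $0\le l_j<u_j$. It uses $a_{ij}\in\{0,1\}$ units of resource $i$, whose capacity is $c_i>0$. Put $\mathbf A=(a_{ij})$ and

$$
g_j(x)=e^{(a_j-x)/b_j},\qquad f_j(x)=xg_j(x),\qquad D(\mathbf r)=1+\sum_{j}g_j(r_j).
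$$

Product $j$ is bought with probability $P_j(\mathbf r)=g_j(r_j)/D(\mathbf r)$. The admissible prices form the polytope $\mathcal X=\{\mathbf r:\mathbf l\le\mathbf r\le\mathbf u,\ \mathbf B\mathbf r\le\mathbf d\}$, where $\mathbf B$ and $\mathbf d$ are arbitrary. After clearing denominators in the resource constraints $\mathbf A\mathbf P(\mathbf r)\le\mathbf c$, the static pricing problem reads

$$
\textbf{[SP]}\qquad \max_{\mathbf r\in\mathcal X}\ F(\mathbf r)=\frac{\sum_j f_j(r_j)}{D(\mathbf r)}
\quad\text{s.t.}\quad \psi_i(\mathbf r):=\sum_j(a_{ij}-c_i)g_j(r_j)\le c_i,\quad i\in[m].
$$

We assume that [SP] is feasible and let $\mathbf r^*$ be an optimal solution.

## 4. Constrained Static Pricing

### 4.1. Piece-wise Linear Approximation

Let $\Delta_j=(u_j-l_j)/K$ and $t_{jk}=l_j+k\Delta_j$ for $k=0,\dots,K$. (SMC use this equal subdivision of $[l_j,u_j]$ but omit the offset $l_j$ in their formulas.) For a function $h_j$ on $[l_j,u_j]$, let $\widehat h_j$ be its piece-wise linear interpolant at these points. Interpolation is linear in $h_j$ and preserves inequalities.

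Replacing $f_j,g_j$ by $\widehat f_j,\widehat g_j$ defines $\widehat D$, $\widehat F$ and $\widehat\psi_i$. For a level $\delta$, set $h_j=f_j-\delta g_j$ and

$$
\begin{aligned}
G(\mathbf r)&:=\sum_j h_j(r_j)-\delta=D(\mathbf r)\big(F(\mathbf r)-\delta\big),\\
\widehat G(\mathbf r)&:=\sum_j \widehat h_j(r_j)-\delta=\widehat D(\mathbf r)\big(\widehat F(\mathbf r)-\delta\big).
\end{aligned}\tag{1}
$$

Both theorems below follow from studying $h_j$ as one function, without separating $f_j$ from $g_j$.

### 4.2. Solving the Approximate Problem

Each bisection step of SMC maximizes $\widehat G$ for some $\delta\ge0$. Let $\tau_{jk}=h_j(t_{j,k+1})-h_j(t_{jk})$. Without resource constraints, and up to an additive constant, the step is

$$
\begin{aligned}
\textbf{[MILP]}\qquad \max_{\mathbf r\in\mathcal X,\,\mathbf w,\,\mathbf z}\quad&\sum_j\sum_{k=0}^{K-1}\tau_{jk}w_{jk}\\
\text{s.t.}\quad&1\ge w_{j0}\ge z_{j0}\ge w_{j1}\ge\dots\ge w_{j,K-1}\ge z_{j,K-1}\ge0,\\
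&r_j=l_j+\Delta_j\sum_k w_{jk},\qquad z_{jk}\in\{0,1\}.
\end{aligned}
$$

**Theorem 1.** *The optimal value and optimal prices of [MILP] are unchanged if $z_{jk}$ is relaxed to $[0,1]$ whenever $t_{j,k+1}\le 2b_j+\delta$. In particular, [MILP] reduces to a linear program if $u_j\le2b_j+\delta$ for all $j$.*

This contains Theorem 1 of SMC, whose threshold is $2b_j$.

### 4.3. Approximation Errors

**Definition 1.** A vector $\mathbf r\in\mathcal X$ is *$\boldsymbol\epsilon$-feasible* if $\psi_i(\mathbf r)\le c_i+\epsilon_i$ for all $i\in[m]$.

Let $r^u=\max_j u_j$ be the highest possible price, and put $\beta_j=g_j(l_j)(u_j-l_j)/b_j$. The constants of SMC can then be written as

$$
\eta_i=\sum_j|a_{ij}-c_i|\,\beta_j,\qquad \omega=\frac{1}{D(\mathbf u)}\sum_j(b_j+u_j+r^u)\,\beta_j .
$$

Their main theorem concerns an optimal solution $\widehat{\mathbf r}$ of

$$
\textbf{[ASP-1]}\qquad\max_{\mathbf r\in\mathcal X}\ \widehat F(\mathbf r)\quad\text{s.t.}\quad\widehat\psi_i(\mathbf r)\le c_i+\frac{\eta_i}{K},\quad i\in[m].
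$$

It asserts that $\widehat{\mathbf r}$ is $2\boldsymbol\eta/K$-feasible and that

$$
|F(\mathbf r^*)-F(\widehat{\mathbf r})|\le 2\omega/K.\tag{2}
$$

We need only one estimate.

**Lemma 1.** *Let $h_1,\dots,h_n$ be any differentiable functions with $|h_j'|\le M_j|g_j'|$ on $[l_j,u_j]$. Then, for all $\mathbf r\in\mathcal X$,*

$$
\sum_j\big|\widehat h_j(r_j)-h_j(r_j)\big|\le\frac1{2K}\sum_jM_j\beta_j .
$$

Applying it to $\psi_i$ produces $\eta_i$. Applying it to $G$ at the level $\delta=\widehat F(\widehat{\mathbf r})$ produces $\omega$. This gives the main result.

**Theorem 2.** *Every optimal solution $\widehat{\mathbf r}$ of [ASP-1] is $\frac{3\boldsymbol\eta}{2K}$-feasible. Moreover,*

$$
F(\mathbf r)-F(\widehat{\mathbf r})\le\frac{\omega}{K}
$$

*for every $\frac{\boldsymbol\eta}{2K}$-feasible $\mathbf r$, and in particular for $\mathbf r=\mathbf r^*$.*

SMC write $\eta$ without the index $i$ on which it depends. Theorem 2 and its proof remain valid if every $\eta_i$ is replaced by $\max_i\eta_i$.

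**Remark.** One may replace Lemma 1 in the revenue step by the classical bound $|\widehat h_j-h_j|\le\Delta_j^2\max|h_j''|/8$. Since $h_j''(x)=(x-\delta-2b_j)g_j(x)/b_j^2$, the same proof gives

$$
F(\mathbf r^*)-F(\widehat{\mathbf r})\le\frac{1}{4K^2D(\mathbf u)}\sum_j\frac{u_j-l_j}{b_j}\,(2b_j+u_j+r^u)\,\beta_j .
$$

This matches the $\mathcal O(1/\sqrt\epsilon)$ breakpoint count of Pham and Mai (2026a) for a related model.

## 5. The Two-Sided Bound

If $\widehat{\mathbf r}$ is feasible for [SP], as it is when there are no resource constraints, then $F(\widehat{\mathbf r})\le F(\mathbf r^*)$ and (2) follows from Theorem 2. Otherwise $\widehat{\mathbf r}$ may profit from the extra capacity. SMC's proof passes from the one-sided inequality to (2) without bounding this profit.

**Proposition 1.** *Inequality (2) fails already for $n=2$ and $m=1$.*

*(i) There is a fixed instance with $\mathbf r^*<\mathbf u$ for which*

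$$
\liminf_{K\to\infty}\sqrt K\,\big(F(\widehat{\mathbf r})-F(\mathbf r^*)\big)\ge\tfrac13 .
$$

*(ii) For every $K\ge15$, there is an instance with no constraints $\mathbf B\mathbf r\le\mathbf d$ for which*

$$
F(\widehat{\mathbf r})-F(\mathbf r^*)>\tfrac14>2\omega/K .
$$

By part (i), enlarging the constant cannot repair (2). The first instance relies on a binding coupling constraint and the second on a binding price ceiling. These are the only possible causes of failure.

**Proposition 2.** *If $\mathbf r^*<\mathbf u$ and $\mathbf B\mathbf r^*<\mathbf d$, then for every $K$,*

$$
-\frac{\omega}{K}\le F(\widehat{\mathbf r})-F(\mathbf r^*)\le\frac{3\omega}{2K}.
$$

*In particular, (2) holds.*

Here each resource has its own $\eta_i$, as defined in Section 4.3. Resource constraints and price floors may bind. Intuitively, the shadow cost of a product is then at most its price, which limits the value of extra capacity.

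## 6. Conclusion

The feasibility and revenue-loss guarantees of SMC are two applications of one interpolation inequality, and the revenue loss is in fact $\mathcal O(1/K^2)$. Bounding the revenue in excess of the optimum is a separate question about sensitivity to capacity, and an $\mathcal O(1/K)$ bound requires an additional hypothesis. It would be useful to know how these errors accumulate in the dynamic pricing problem.

# Appendix

## A. Missing Proofs

### A.1. Proof of Theorem 1

Fix $j$, drop it from the notation, and put $s=\Delta/(2b)$. Since $\sinh s\le s\cosh s$, every $x\le2b+\delta$ satisfies

$$
h(x+\Delta)-2h(x)+h(x-\Delta)=4g(x)\sinh s\,\big[(x-\delta)\sinh s-2bs\cosh s\big]\le0 .
$$

Let $z_0,\dots,z_{p-1}$ be the relaxed variables and let $q=\min\{p,K-1\}$. Taking $x=t_1,\dots,t_q$ gives $\tau_0\ge\dots\ge\tau_q$.

Consider a feasible point of the relaxation. If $p<K$ and $z_p=1$, all $z_k$ are already binary. Otherwise $w_k=0$ for $k>q$. In that case put

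$$
W=\sum_kw_k,\qquad w_k'=\min\{1,\max\{0,W-k\}\},\qquad z_k'=\lfloor w_k'\rfloor .
$$

These values satisfy the constraints of [MILP] and give the same price. They place the total weight $W\le q+1$ on the largest of $\tau_0,\dots,\tau_q$, so the objective does not decrease. Doing this for each $j$ proves the theorem. ∎

### A.2. Proof of Lemma 1

Since $|g_j'|=g_j/b_j\le g_j(l_j)/b_j$, the function $h_j$ is Lipschitz with constant $L=M_jg_j(l_j)/b_j$. Write $r_j=(1-s)t+st'$, where $t,t'$ are consecutive breakpoints and $s\in[0,1]$. Then

$$
|\widehat h_j(r_j)-h_j(r_j)|\le(1-s)\,|h_j(t)-h_j(r_j)|+s\,|h_j(t')-h_j(r_j)|\le2s(1-s)L\Delta_j\le\frac{M_j\beta_j}{2K}.
$$

Summing over $j$ gives the claim. ∎

### A.3. Proof of Theorem 2

Lemma 1 for the functions $(a_{ij}-c_i)g_j$ gives $|\widehat\psi_i-\psi_i|\le\eta_i/(2K)$. Hence $\widehat{\mathbf r}$ is $\frac{3\boldsymbol\eta}{2K}$-feasible, and every $\frac{\boldsymbol\eta}{2K}$-feasible $\mathbf r$ is feasible for [ASP-1].

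Take $\delta=\widehat F(\widehat{\mathbf r})$ in (1). For such an $\mathbf r$, the optimality of $\widehat{\mathbf r}$ gives

$$
\widehat G(\mathbf r)\le0=\widehat G(\widehat{\mathbf r}).
$$

We have $0\le\delta\le r^u$, because $0\le\widehat f_j\le r^u\widehat g_j$. Since $h_j'(x)=(x-\delta-b_j)g_j'(x)$, Lemma 1 applies with $M_j=b_j+u_j+r^u$ and gives $|G-\widehat G|\le\omega D(\mathbf u)/(2K)$. As $D\ge D(\mathbf u)$ on $\mathcal X$,

$$
F(\mathbf r)-F(\widehat{\mathbf r})=\frac{G(\mathbf r)}{D(\mathbf r)}-\frac{G(\widehat{\mathbf r})}{D(\widehat{\mathbf r})}\le\frac{\omega}{2K}+\frac{\omega}{2K}=\frac{\omega}{K}.\qquad∎
$$

### A.4. Proof of Proposition 1

**(i)** Take $(a_1,a_2)=(1,2)$, $b_1=b_2=1$, $\mathbf A=(1\ \ 1)$, $c_1=2/3$, and

$$
\mathcal X=\{\mathbf r\in[0,2]\times[1,3]:r_1+r_2\le3\}.
$$

The price constraint says $g_1g_2\ge1$, and the resource constraint says $g_1+g_2\le2$. By the arithmetic–geometric mean inequality, $g_1=g_2=1$. Thus $\mathbf r^*=(1,2)<\mathbf u$ and $F(\mathbf r^*)=1$.

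Here $\eta_1=4e/3>2$. Let $s=K^{-1/2}$ and $\mathbf r=(1+s,2-s)\in\mathcal X$. Then

$$
\psi_1(\mathbf r)-c_1=\tfrac23(\cosh s-1)\le s^2\le\frac{\eta_1}{2K}.
$$

So Theorem 2 applies to $\mathbf r$ and yields

$$
F(\widehat{\mathbf r})-F(\mathbf r^*)\ge F(\mathbf r)-1-\frac\omega K=\frac{e^s-1-2s\sinh s}{1+2\cosh s}-\omega s^2=\frac s3+\mathcal O(s^2).
$$

**(ii)** Take $\mathcal X=[0,1]^2$, $(a_1,a_2)=(-1,1)$ and $(b_1,b_2)=(1/K,2)$, so that

$$
g_1(x)=e^{-K(1+x)},\qquad g_2(x)=e^{(1-x)/2}.
$$

Let $\mathbf A=(1\ \ 0)$ and $c_1=P_1(1,0.1)<e^{-2K}$. The probability $P_1$ strictly decreases in $r_1$ and strictly increases in $r_2$. Feasibility therefore forces $r_2\le0.1$, and so $F(\mathbf r^*)\le c_1+0.1$.

We have $\beta_1=Ke^{-K}$, $\beta_2=\sqrt e/2$ and $D(\mathbf u)>2$. For $K\ge15$ this gives

$$
\omega<\left(K+\tfrac12\right)e^{-K}+\sqrt e<1.65,\qquad\text{so}\qquad\omega/K<0.11 .
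$$

The point $(1,1)$ has revenue above $1/2$. It is $\frac{\eta_1}{2K}$-feasible, because

$$
\psi_1(1,1)\le(1-c_1)e^{-2K}\le\frac{(1-c_1)\beta_1}{2K}\le\frac{\eta_1}{2K}.
$$

By Theorem 2,

$$
F(\widehat{\mathbf r})-F(\mathbf r^*)>0.5-0.11-0.1-e^{-30}>\tfrac14>2\omega/K.\qquad∎
$$

### A.5. Proof of Proposition 2

The lower bound is Theorem 2. For the upper bound we use the Karush–Kuhn–Tucker theorem for affine constraints (Bertsekas 1999, Chapter 3). It states that, at a local maximizer of a continuously differentiable function subject to finitely many affine inequalities $\ell_k\le0$, the gradient is a nonnegative combination of the gradients of the active $\ell_k$.

**Multipliers.** Let $P_0=1-\sum_jP_j$. The map $\mathbf r\mapsto\mathbf P$ is a diffeomorphism from $\mathbb R^n$ onto $\{\mathbf P>\mathbf 0:P_0>0\}$, with inverse $r_j=a_j-b_j\ln(P_j/P_0)$. By hypothesis, only resource constraints and price floors can be active at $\mathbf r^*$. Both are affine in $\mathbf P$, since $r_j\ge l_j$ reads $P_j-g_j(l_j)P_0\le0$.

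In price coordinates the last expression equals $P_0\,(g_j(r_j)-g_j(l_j))$. At $r_j=l_j$, its gradient is a negative multiple of the $j$-th unit vector. Hence there is $\boldsymbol\pi\ge\mathbf 0$ with $\boldsymbol\pi^\top\mathbf A\mathbf P(\mathbf r^*)=\boldsymbol\pi^\top\mathbf c$ such that the function

$$
\Lambda(\mathbf r)=\sum_j(r_j-\mu_j)P_j(\mathbf r),\qquad\boldsymbol\mu=\mathbf A^\top\boldsymbol\pi,
$$

satisfies $\partial_j\Lambda(\mathbf r^*)\le0$, with equality unless $r_j^*=l_j$.

Put $\theta=\Lambda(\mathbf r^*)=F(\mathbf r^*)-\boldsymbol\pi^\top\mathbf c$. Since $\partial_j\Lambda=P_j\,(b_j+\mu_j+\Lambda-r_j)/b_j$, we obtain

$$
r_j^*=\max\{l_j,\ \mu_j+\theta+b_j\}.\tag{3}
$$

**Global optimality and size of the multipliers.** The function $\phi_j(x)=(x-\mu_j-\theta)g_j(x)$ increases up to $x=\mu_j+\theta+b_j$ and decreases afterwards. By (3), $r_j^*$ maximizes it on $[l_j,\infty)$, and $\phi_j(r_j^*)>0$. Both sides of the identity

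$$
D(\mathbf r)\big(\Lambda(\mathbf r)-\theta\big)=\sum_j\phi_j(r_j)-\theta
$$

vanish at $\mathbf r^*$. It follows that $\Lambda\le\theta$ on $\mathcal X$ and that $\theta>0$. Therefore $\mu_j\le r_j^*\le u_j$ and $\boldsymbol\pi^\top\mathbf c\le F(\mathbf r^*)\le r^u$. Using $|a_{ij}-c_i|\le a_{ij}+c_i$, we get

$$
\sum_i\pi_i\eta_i\le\sum_j(\mu_j+\boldsymbol\pi^\top\mathbf c)\,\beta_j\le\omega D(\mathbf u).
$$

**The bound.** Since $\widehat{\mathbf r}$ is $\frac{3\boldsymbol\eta}{2K}$-feasible,

$$
F(\widehat{\mathbf r})-F(\mathbf r^*)=\Lambda(\widehat{\mathbf r})-\theta+\sum_i\pi_i\,\frac{\psi_i(\widehat{\mathbf r})-c_i}{D(\widehat{\mathbf r})}\le\frac{3}{2KD(\mathbf u)}\sum_i\pi_i\eta_i\le\frac{3\omega}{2K}.\qquad∎
$$
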